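# A Universal Port-Hamiltonian Approach to Time-Varying Loads in Passive DC Microgrids and Its Entropy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity lets a converter join a DC microgrid without knowing the network, and integral action removes its voltage error under constant loads. This paper determines which time-varying loads can be rejected in mean square in the same network-independent way. We consider averaged buck converters with known filters and limited duty cycle, and loads with a known positive damping margin. Take any class of load profiles that the converter is able to supply, and let $\mathcal K$ be its rate-distortion complexity. The least mean-square voltage error that feedback of the local voltage and filter current can guarantee against all passive networks, time-varying ones included, lies between constant multiples of $\mathcal K^4$ and $\mathcal K$. A derivative-free port-Hamiltonian internal model meets the upper bound, which is additive over microgrids of any size. For compact shift-invariant classes, zero mean-square error is achievable if and only if the topological entropy is zero. A single infinite-dimensional controller achieves it for all these zero-entropy classes at once.

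## I. Introduction

DC microgrids are assembled from *distributed generation units* (DGUs) that join and leave during operation. Their primary voltage controllers should therefore use only local data and keep working when the network changes. Line-independent and passivity-based designs [1]–[4] provide this plug-and-play property, and less restrictive decentralized stability criteria have followed [5], [6].

Strehle et al. [1] shape each DGU into a passive *port-Hamiltonian system* (PHS) and add an *integral action* (IA) that keeps this structure. The IA removes the voltage error caused by piecewise constant currents. They leave open the extension to other current profiles and to converters with operational constraints. Behind this lies a basic question: which loads can a duty-cycle-limited converter reject if all it knows about the network is that it is passive?

Existing results give sufficient conditions. Output regulation has been applied to DC networks whose loads are generated by given exosystems [7], and saturation has been treated by anti-windup in a distributed design [8]. Passive internal models are available for known frequencies [9], [10] and for known non-expansive exosystems [11]. These internal models (D1) require the load generator to be specified. Adaptive and nonlinear internal models cover unknown frequencies [12] and general exosystems [13], but (D2) their guarantees concern a given plant or family of plants, not an arbitrary passive environment. Moreover, (D3) none of these works says which loads are out of reach for every plug-and-play controller.

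In this paper, we address (D1)–(D3) for averaged buck converters under the load condition of [1] with a known margin. We replace the integrator by a lossless PHS that weighs a dictionary of current profiles. We then show that every successful controller, however it was designed, contains such a dictionary.

Several ingredients come from other fields. The internal model is the continuous-time exponential weights algorithm [14], whose losslessness was observed by Mabrok and generalized by Cheung and Piliouras (see [15]). Our complexity measure is a two-part description length [16], and the universal dictionary follows universal lossy coding [17] and a compactness argument of Bowen [18]. Counting possible observations is the method of data-rate theorems [19]. Here, however, there is no communication channel, and the controller does not observe the signal that it has to learn. The passive network itself withholds the information.

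In summary, for load profiles that the converter can supply, the contributions are:

- (a) a two-sided bound on the best mean-square error achievable against all passive networks, which shows that a port-Hamiltonian internal model achieves zero error whenever any local controller does;
- (b) one infinite-dimensional controller that meets the upper bound for all compact shift-invariant load classes;
- (c) zero topological entropy as the exact condition for zero mean-square error on such classes.

## II. Preliminaries and Basic Procedure

### A. A Lossless Internal Model

Let $a_1,a_2,\dots$ be finitely or countably many uniformly bounded continuous signals. Let $q_k>0$ with $\sum_kq_k\le1$, and let $\eta>0$. Consider the PHS with input $e$ and output $m$,

$$
\dot\theta_k=a_k(t)\,e,\qquad m=\sum_k a_k(t)\frac{\partial H_{\rm c}}{\partial\theta_k},\qquad H_{\rm c}=\frac1\eta\ln\sum_k q_k\exp(\eta\theta_k), \tag{1}
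$$

started at $\theta=0$. The gradient $p_k=\partial H_{\rm c}/\partial\theta_k$ is a probability vector with

$$
p_k(0)\ge q_k,\qquad \dot p_k=\eta\,e\,p_k\,(a_k-m). \tag{2}
$$

On bounded time intervals, $p_k/q_k$ is bounded uniformly in $k$. This justifies the termwise differentiations below.

For a finitely supported probability vector $\rho$, put $a_\rho=\sum_k\rho_ka_k$. By (2), the shifted Hamiltonian

$$
H_\rho=\frac1\eta\sum_k\rho_k\ln\frac1{p_k}\ge0\quad\text{satisfies}\quad \dot H_\rho=e\,(m-a_\rho). \tag{3}
$$

Thus (1) is lossless about every signal $a_\rho$ simultaneously (cf. [14], [15]).

### B. Entropy of a Signal Class

We call a nonempty set $\mathcal D$ of continuous signals on $[0,\infty)$ an *invariant class* if it is closed under forward time shifts and compact for locally uniform convergence. Let $M_{\mathcal D}(T,\varepsilon)$ be the least number of subsets needed to cover $\mathcal D$, each of diameter at most $\varepsilon$ in the supremum norm on $[0,T]$. The topological entropy of the shift on $\mathcal D$ is

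$$
h(\mathcal D)=\sup_{\varepsilon>0}h_\varepsilon(\mathcal D),\qquad h_\varepsilon(\mathcal D)=\limsup_{T\to\infty}\frac1T\ln M_{\mathcal D}(T,\varepsilon).
$$

An exosystem on a compact invariant set with a continuous output map generates an invariant class. Its entropy is at most that of the exosystem, with equality if the output signal determines the initial state.

The closure of the shifts of an almost periodic signal has zero entropy, because $M_{\mathcal D}(T,\varepsilon)$ is then bounded in $T$. This includes continuous periodic signals of any shape and period.

### C. Basic Procedure

We first model the DGU and the network and define the best achievable error. We then embed (1) in a voltage controller and bound its error by the cost of describing the load. For the converse, we use a passive network under which a small error forces a short description of the load.

## III. Modeling

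### A. DGU Model

The microgrid contains $N$ DGUs, which need not be identical. We drop the index $i$ when treating a single one. As in [1], a DGU is an averaged buck converter with an RLC filter,

$$
L\dot I=-RI-V+u,\qquad C\dot V=I-I_{\rm L}(t,V)-I_{\rm N}, \tag{4}
$$

where $R,L,C>0$, $I_{\rm L}$ is the load current and $I_{\rm N}$ is the current sent into the network. The duty cycle is limited, so $u\in[0,U]$. The reference is a constant $V^*\in(0,U)$, and $e=V^*-V$ is the voltage error.

**Assumption 1.** The function $I_{\rm L}$ is measurable and bounded for bounded $V$, uniformly in $t$. There is a known $r>0$ such that

$$
\big(I_{\rm L}(t,V)-I_{\rm L}(t,V^*)\big)(V-V^*)\ge r\,(V-V^*)^2\quad\text{for all }t,V.
$$

The two-tier load of [1] equals $YV+\bar I+P/V$ for $V\ge0.7V_0$ and $YV$ below this voltage. For bounded nonnegative time-varying parameters and $V^*\ge0.7V_0$, it satisfies Assumption 1 if $Y-P/(0.7V_0V^*)\ge r$. This holds whenever the condition $0.49\,YV_0^2>P$ of [1] has a uniform margin.

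### B. Network Model

**Assumption 2.** The network is passive about the references. That is, there are bounded measurable currents $I_{{\rm N}i}^*(t)$ such that, with $j_i=I_{{\rm N}i}-I_{{\rm N}i}^*$, each solution admits a finite $E_0$ with

$$
\sum_{i=1}^N\int_0^Te_ij_i\,dt\le E_0\quad\text{for all }T\ge0. \tag{5}
$$

This covers RL lines in any topology and under any locally finite sequence of plug events. Let an unplugged line carry no current, and let $I_l^*$ be the current that line $l$ would carry under the same events with all voltages at their references. Then $H_{\rm N}=\frac12\sum_lL_l(I_l-I_l^*)^2$ satisfies $\dot H_{\rm N}\le-\sum_ie_ij_i$ between events and does not increase at events. Hence $E_0=H_{\rm N}(0)$. We may take $I_{\rm N}^*$ constant in a fixed topology, and zero under arbitrary switching if all references agree.

### C. Feasible Demands

The *demand* of a DGU is $d(t)=I_{\rm L}(t,V^*)+I_{\rm N}^*(t)$. With $\phi=I_{\rm L}(t,V)-I_{\rm L}(t,V^*)$, model (4) becomes

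$$
L\dot I=-RI+u-V^*+e,\qquad C\dot e=d-I+\phi+j,\qquad e\phi\le-re^2. \tag{6}
$$

All estimates below hold for every locally absolutely continuous solution of (6), including Filippov solutions for the two-tier load.

For a Lipschitz signal $a$, let $w_a=V^*+Ra+L\dot a$ be the input that produces the current $a$ at the reference voltage. The set of *feasible* profiles is

$$
\mathcal A=\{a:\ w_a\in[0,U]\text{ a.e.},\ \ V^*+Ra(0)\in[0,U]\}.
$$

The ideal operation $e=j=0$ forces $I=d$ and $u=w_d$, so it requires $d\in\mathcal A$ up to a decaying exponential.

Every $a\in\mathcal A$ satisfies $V^*+Ra(t)\in[0,U]$ for all $t$. Feasible profiles therefore take values in a common interval of length $\Delta=U/R$ and are $U/L$-Lipschitz. The set $\mathcal A$ is a convex invariant class. Each measurable input $w$ with values in $[0,U]$ *generates* a unique $a\in\mathcal A$ with $a(0)=0$ and $w_a=w$.

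## IV. Problem Formulation

A *local controller* is any deterministic causal rule which, given $I(0)$, maps the signal $V$ to a measurable input $u\in[0,U]$. It must be defined at least for all continuously differentiable $V$. It may be discontinuous, time-varying and infinite-dimensional. It can reconstruct $I$, $\dot V$ and $I_{\rm L}+I_{\rm N}$, but it does not measure $I_{\rm L}$ and $I_{\rm N}$ separately.

For a nonempty $\mathcal D\subseteq\mathcal A$, the *optimal plug-and-play error* of one DGU is

$$
\mathcal E(\mathcal D)=\inf\ \sup\ \limsup_{T\to\infty}\frac1T\int_0^Te^2\,dt .
$$

The infimum is over local controllers, which may be tailored to $\mathcal D$. The supremum is over all solutions, for all initial states, loads and networks that satisfy Assumptions 1 and 2 with $N=1$ and $d\in\mathcal D$.

A *dictionary* is a finite or countable list of profiles $a_k\in\mathcal A$ with weights $q_k>0$, $\sum_kq_k\le1$. We fix

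$$
\eta=\frac{4\sqrt{Rr}}{L\Delta^2} \tag{7}
$$

and define the description cost of a demand and the complexity of a class by

$$
G_T(d)=\inf_k\Big\{\frac1\eta\ln\frac1{q_k}+\frac1r\int_0^T(d-a_k)^2dt\Big\},\qquad
\mathcal K(\mathcal D)=\inf_{\text{dictionaries}}\ \sup_{d\in\mathcal D}\ \limsup_{T\to\infty}\frac{G_T(d)}T .
$$

Countably many dictionaries can be *merged* by multiplying the weights of the $n$-th one by $2^{-n}$. Relative to each of them, this raises $G_T$ by at most a constant. Hence the infimum defining $\mathcal K$ is attained.

**Proposition 1 (Main result).** *Let Assumptions 1 and 2 hold.*

*(a) There is $c>0$, depending only on $R,L,C,U,r$, such that every nonempty $\mathcal D\subseteq\mathcal A$ satisfies*

$$
c\,\mathcal K(\mathcal D)^4\le\mathcal E(\mathcal D)\le\frac4r\,\mathcal K(\mathcal D). \tag{8}
$$

*The controller (10) below, with a suitable dictionary, meets the upper bound. If each of $N$ DGUs runs this controller for a class $\mathcal D_i$ containing its demand, then from every initial state of the circuit*

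$$
\limsup_{T\to\infty}\frac1T\sum_{i=1}^Nr_i\int_0^Te_i^2\,dt\le4\sum_{i=1}^N\mathcal K_i(\mathcal D_i). \tag{9}
$$

*(b) One dictionary, depending only on $R,L,U,V^*$, is suitable in (a) for all invariant classes $\mathcal D\subseteq\mathcal A$.*

*(c) An invariant class $\mathcal D\subseteq\mathcal A$ has $\mathcal E(\mathcal D)=0$ if and only if $h(\mathcal D)=0$. If all demands lie in such classes, the controllers of (b) give zero mean-square error at every DGU.*

The proof splits into three problems:

- (P1) Bound the error of an input-constrained controller by $G_T$ (Proposition 2).
- (P2) Construct the universal dictionary and relate $\mathcal K$ to $h$ (Proposition 3).
- (P3) Extract a dictionary from an arbitrary controller (Proposition 4).

## V. Plug-and-Play Voltage Control Design

### A. Passivity-Based Voltage Controller

Given a dictionary, we drive (1) with the voltage error and apply

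$$
u=\sum_kp_k\,w_{a_k}(t),\qquad p_k=\frac{q_k\exp\big(\eta\int_0^te\,a_k\,ds\big)}{\sum_lq_l\exp\big(\eta\int_0^te\,a_l\,ds\big)}. \tag{10}
$$

This law measures only $V$ and takes no derivative of it. It is a convex combination of admissible inputs, so $u\in[0,U]$ without clipping.

**Proposition 2.** *Let Assumption 1 hold, and put $x=I-m$. Under (10), for every finitely supported probability vector $\rho$, the function $H=\frac L2x^2+\frac C2e^2+H_\rho$ satisfies*

$$
\dot H\le-\frac R2x^2-\frac r2e^2+e\,(d-a_\rho)+ej. \tag{11}
$$

*If all DGUs use (10) and Assumption 2 holds, then for arbitrary demands and all $T$,*

$$
\sum_i\frac{r_i}4\int_0^Te_i^2\,dt\le E_0+\sum_i\Big(\frac{L_i}2x_i(0)^2+\frac{C_i}2e_i(0)^2+G_{T,i}(d_i)\Big). \tag{12}
$$

*Proof.* Let $\sigma^2=\sum_kp_k(a_k-m)^2$ and $\kappa=L\eta\sigma^2$. Since $\sigma^2\le\Delta^2/4$, (7) gives

$$
0\le\kappa\le\sqrt{Rr}. \tag{13}
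$$

Differentiating $m=\sum_kp_ka_k$ and using (2) and (10) yields $L\dot m=-Rm+u-V^*+\kappa e$. Subtracting this from the first equation of (6) gives

$$
L\dot x=-Rx+(1-\kappa)e .
$$

With (3), (6) and $I=m+x$, we obtain

$$
\begin{aligned}
\dot H&=-Rx^2+(1-\kappa)ex+e\,(d-m-x+\phi+j)+e\,(m-a_\rho)\\
&\le-Rx^2-\kappa ex-re^2+e\,(d-a_\rho)+ej .
\end{aligned}
$$

By (13), $|\kappa ex|\le\frac R2x^2+\frac r2e^2$, which proves (11).

Now let $\rho$ be the point mass at $k$. Then $H_\rho(0)\le\eta^{-1}\ln(1/q_k)$, and $e(d-a_k)\le\frac r4e^2+\frac1r(d-a_k)^2$. Integrate (11), use $H(T)\ge0$ and take the infimum over $k$. Summing over the DGUs and applying (5) gives (12). ∎

With dictionaries that attain $\mathcal K_i(\mathcal D_i)$, (12) proves (9) and the upper bound in (8).

**Remark 1.** The IA of [1] is the Gaussian analogue of (10). Gaussian weights on the constant profiles give $m=m(0)+k_{\rm I}\int e\,dt$ with $k_{\rm I}=\eta\sigma^2$. For $m(0)=I_{\rm L}(V^*)$, the input $u+\kappa e$ is then the law of [1] with $r_1=R$. The term $\kappa e$ could violate the input limits. We omit it and let the damping absorb its effect through (13), which is the only use of (7) in Proposition 2.

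**Remark 2.** For RL networks and loads that are locally Lipschitz in $V$, uniformly in $t$, the closed loop is locally Lipschitz with $\theta\in\ell^\infty$, and (11) excludes finite escape. Solutions then exist globally and are unique.

A voltage sensor error $\delta$ adds $-\kappa\delta x+\delta(m-a_\rho)$ to $\dot H$, so (12) persists with the extra term $\int_0^T(\Delta|\delta|+r\delta^2/2)\,dt$ for each DGU. Also, changing a feasible demand by a signal of zero mean square does not change $\limsup G_T/T$. This covers the transients of finitely many plug events.

### B. A Universal Dictionary

Fix a countable dense set $\mathcal Q\subset\mathcal A$. A *codebook* is a finite list of triples $(b_l,n_l,\beta_l)$ with $b_l\in\mathcal Q$, integer durations $n_l\ge1$, and rational weights $\beta_l>0$ with $\sum_l\beta_l\le\frac12$. Number the codebooks by $\nu=1,2,\dots$.

For codebook $\nu$ and a nonempty word $(l_1,\dots,l_K)$, concatenate the input segments $w_{b_l}|_{[0,n_l)}$ in the order of the word and continue with the constant $V^*$. Give the profile generated by this input the weight $2^{-\nu}\beta_{l_1}\cdots\beta_{l_K}$. These weights sum to at most one. We call the result the *universal dictionary*.

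**Proposition 3.** *Let $\mathcal D\subseteq\mathcal A$ be an invariant class. For every $\lambda>\mathcal K(\mathcal D)$, the universal dictionary satisfies*

$$
\sup_{d\in\mathcal D}G_T(d)\le\lambda T+O(1). \tag{14}
$$

*Moreover, $\mathcal K(\mathcal D)\le h_\varepsilon(\mathcal D)/\eta+4\varepsilon^2/r$ for every $\varepsilon>0$, and $\mathcal K(\mathcal D)=0$ if and only if $h(\mathcal D)=0$.*

*Proof.* Any three feasible profiles satisfy

$$
|(d-a)^2-(d-b)^2|\le2\Delta|a-b|. \tag{15}
$$

Put $c_0=2\Delta^2L/(rR)$. Say that a codebook *covers $\mathcal D$ at rate $\lambda$* if for each $d\in\mathcal D$ there is an $l$ with

$$
\frac1\eta\ln\frac1{\beta_l}+\frac1r\int_0^{n_l}(d-b_l)^2dt+c_0<\lambda n_l. \tag{16}
$$

*Step 1: A covering codebook implies (14).* Given $d$, choose $l_1$ by (16). Apply (16) again to the shift of $d$ by $n_{l_1}$, and continue until the total duration first reaches $T$. Let $a$ be the profile of the resulting word.

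On each block, $a$ and $b_l$ have the same input. They therefore differ by at most $\Delta\exp(-Rs/L)$ at time $s$ into the block. By (15), replacing $b_l$ by $a$ raises the integral term in (16) by at most $c_0$. Summing over the blocks gives

$$
G_T(d)\le\frac{\nu\ln2}\eta+\lambda\big(T+\max_ln_l\big).
$$

*Step 2: A covering codebook exists for $\lambda>\mathcal K(\mathcal D)$.* Take $\lambda'\in(\mathcal K(\mathcal D),\lambda)$ and a dictionary $(a_k,q_k)$ that attains $\mathcal K(\mathcal D)$. For every $k$ and integer $n\ge1$, choose $b_{k,n}\in\mathcal Q$ and a rational $\beta_{k,n}$ with

$$
2\Delta\int_0^n|b_{k,n}-a_k|\,dt\le rc_0,\qquad \frac{q_k}{8n^2}\le\beta_{k,n}\le\frac{q_k}{4n^2}.
$$

Then $\sum_{k,n}\beta_{k,n}<\frac12$. For each $d\in\mathcal D$ and all large $n$, some $a_k$ has description cost below $\lambda'n$ on $[0,n]$. For the triple $(b_{k,n},n,\beta_{k,n})$, the left side of (16) is then at most

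$$
\lambda'n+\eta^{-1}\ln(8n^2)+2c_0,
$$

which is below $\lambda n$ for large $n$. Condition (16) is open in $d$. By compactness, finitely many of these triples cover $\mathcal D$. This proves (14).

*Step 3: The entropy bound.* Cover $\mathcal D$ by $M=M_{\mathcal D}(n,\varepsilon)$ sets of diameter at most $\varepsilon$ on $[0,n]$. For each set, choose $b_l\in\mathcal Q$ within $2\varepsilon$ of all its members on $[0,n]$, and put $n_l=n$, $\beta_l=1/(2M)$. Given $\lambda>h_\varepsilon(\mathcal D)/\eta+4\varepsilon^2/r$, this codebook covers $\mathcal D$ at rate $\lambda$ for large $n$. Step 1 gives the stated bound. In particular, $h(\mathcal D)=0$ implies $\mathcal K(\mathcal D)=0$.

*Step 4: $\mathcal K(\mathcal D)=0$ implies $h(\mathcal D)=0$.* Fix $\varepsilon,\lambda>0$. By (14) with $\lambda/2$, for all large integers $T$, each $d\in\mathcal D$ has a profile $a_k$ in the universal dictionary with

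$$
q_k\ge\exp(-\eta\lambda T),\qquad\int_0^T(d-a_k)^2dt\le r\lambda T.
$$

At most $\exp(\eta\lambda T)$ profiles have such a weight.

Call an interval $[n,n+1]\subseteq[0,T]$ bad if $|d-a_k|>\varepsilon/2$ somewhere on it. Since $d-a_k$ is $2U/L$-Lipschitz, each bad interval contributes at least some $c_\varepsilon>0$ to the integral. There are thus at most $fT$ bad intervals, where $f=r\lambda/c_\varepsilon$. On each of them, $d$ lies in one of $M_1=M_{\mathcal A}(1,\varepsilon)<\infty$ sets of diameter at most $\varepsilon$. For $f\le1$, it follows that

$$
M_{\mathcal D}(T,\varepsilon)\le\exp(\eta\lambda T)\sum_{n\le fT}\binom TnM_1^n,\qquad h_\varepsilon(\mathcal D)\le\eta\lambda+f\Big(1+\ln\frac{M_1}f\Big).
$$

Letting $\lambda\to0$ gives $h_\varepsilon(\mathcal D)=0$. ∎

## VI. Limits of Plug-and-Play Voltage Control

### A. A Passive Test Network

Consider one DGU with an arbitrary local controller, the initial state $I(0)=e(0)=0$, the reference current $I_{\rm N}^*=0$ and the load $I_{\rm L}=d(t)+r(V-V^*)$, where $d\in\mathcal A$. By (6),

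$$
j=C\dot e+re-(d-I). \tag{17}
$$

For $0<\varepsilon\le\Delta$, define

$$
\tau=\frac{\varepsilon L}{12U},\qquad\gamma=\frac\varepsilon4\min\Big\{R,\frac1{\pi C/\tau+r}\Big\},\qquad\psi(s)=\gamma\sin^2\frac{\pi s}\tau .
$$

The network is a stiff tie that holds $e=0$ but yields briefly when its current is too large. It reads its current at prescribed test times $t_k$, which are at least $\tau$ apart.

- If $|j(t_k)|\le\varepsilon$, it sets $s_k=0$.
- Otherwise, it sets $s_k=-\operatorname{sgn}j(t_k)$ and imposes the pulse $e(t)=s_k\psi(t-t_k)$ on $[t_k,t_k+\tau]$.

A pulse is cut off if $s_kj$ reaches zero. Thus $ej\le0$ at all times, and (5) holds with $E_0=0$.

We check that the cutoff never acts on our DGU. Let $a$ be the profile generated by the applied input $u$. Then $L\frac d{dt}(I-a)=-R(I-a)+e$, so

$$
|I-a|\le\gamma/R\le\varepsilon/4. \tag{18}
$$

It follows that $|L\dot I|\le U+2\gamma\le2U$. Hence $d-I$ is $3U/L$-Lipschitz and changes by at most $\varepsilon/4$ within time $\tau$. At a test time, $e=\dot e=0$ and so $j=I-d$. Throughout a pulse, (17) therefore gives

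$$
s_kj=C\dot\psi+r\psi-s_k(d-I)\le\frac\varepsilon4-\frac{3\varepsilon}4=-\frac\varepsilon2. \tag{19}
$$

The closed-loop solution is thus constructed one test at a time, and $e$ is continuously differentiable. It has two properties:

- (T1) Each pulse contributes $3\gamma^2\tau/8$ to $\int e^2dt$.
- (T2) Up to time $t_n$, the signals $V$, $u$ and $I$ depend on $d$ only through the word $(s_0,\dots,s_{n-1})$.

### B. Every Controller Contains a Dictionary

**Proposition 4.** *There is $c_1>0$, depending only on $R,L,C,U,r$, such that $\mathcal K(\mathcal D)\le c_1\,\mathcal E(\mathcal D)^{1/4}$ for every nonempty $\mathcal D\subseteq\mathcal A$.*

*Proof.* Let $\mathcal E'>\mathcal E(\mathcal D)$, and take a controller whose worst-case error is at most $\mathcal E'$. Put $z=(\mathcal E'/U^2)^{1/8}$. It suffices to show $\mathcal K(\mathcal D)=O(z^2)$, where all implied constants depend only on $R,L,C,U,r$. Since $\mathcal K(\mathcal D)\le\Delta^2/r$, we may assume $z<1$.

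Use the test network with $\varepsilon=z\Delta$ and $t_k=k\tau$. Then $1/\tau=O(1/z)$ and $1/\gamma=O(1/z^2)$.

Each word in $\{-1,0,1\}^n$, $n\ge1$, continued by zeros, defines a voltage signal. The controller's response to this signal generates a feasible profile. If the word has $K$ nonzero letters, give this profile the weight

$$
q=\frac{\alpha^K(1-2\alpha)^{n-K}}{n(n+1)},\qquad\alpha=\frac{z^3}4 .
$$

The weights sum to one, so we have a dictionary. Since $-\ln(1-2\alpha)\le4\alpha$,

$$
\ln(1/q)\le\ln\big(n(n+1)\big)+4\alpha n+K\ln(1/\alpha). \tag{20}
$$

Now run the closed loop with $d\in\mathcal D$, and let $K_n$ be the number of pulses among the first $n$ tests. By (T1),

$$
f:=\limsup_{n\to\infty}\frac{K_n}n\le\frac{8\mathcal E'}{3\gamma^2}=O(z^4).
$$

Let $a$ be the dictionary profile of the word $(s_0,\dots,s_{n-1})$. By (T2), it satisfies (18) on $[0,n\tau]$. On an interval $[t_k,t_{k+1}]$ without a pulse, $|d-I|\le5\varepsilon/4$ and hence $|d-a|\le2\varepsilon$. On the other intervals, $|d-a|\le\Delta$. Together with (20) and the monotonicity of $G_T$ in $T$, this gives

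$$
\limsup_{T\to\infty}\frac{G_T(d)}T\le\frac{4\alpha+f\ln(1/\alpha)}{\eta\tau}+\frac{4\varepsilon^2+f\Delta^2}r=O(z^2),
$$

because $f\ln(1/\alpha)=O(z^3)$. Neither the dictionary nor the final bound depends on $d$. ∎

Proposition 4 is the lower bound in (8), which completes Proposition 1(a). Part (b) follows from (12) and (14). Part (c) follows from (a), (b) and the last assertion of Proposition 3. ∎

**Remark 3.** The ideal tie can be replaced by a finite conductance if arbitrarily small sensor errors are allowed. Denote the solution above by $(e^\circ,I^\circ,j^\circ,u)$. Take $0<\delta<R\varepsilon/2$ and $g=(\sup|j^\circ|+\varepsilon)/\delta$. Replace the tie by

$$
j=-g\,(e-\Pi_te),
$$

where $\Pi_t$ projects onto the segment between $0$ and $e^\circ(t)$. This is a conductance varying in $[0,g]$ between the bus and a source at $V^*$.

Under the same input $u$, the differences $\tilde e=e-e^\circ$ and $\tilde I=I-I^\circ$ obey

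$$
L\dot{\tilde I}=-R\tilde I+\tilde e,\qquad C\dot{\tilde e}=-\tilde I-r\tilde e+j-j^\circ .
$$

Suppose $|\tilde e|$ reaches $\delta$ for the first time, so that $|\tilde I|<\varepsilon/2$. If $\tilde ee^\circ\ge0$, then $j=-g\tilde e$. If $\tilde ee^\circ<0$, then $\tilde ej\le0$, and (19) gives $\tilde ej^\circ\ge\delta\varepsilon/2$. In both cases $\tilde e\dot{\tilde e}<0$, a contradiction.

Thus sensor errors below $\delta$ in $V$ and $\delta/R$ in $I$ reproduce the ideal readings, and with them the input $u$. The root-mean-square error changes by at most $\delta$.

## VII. Application to Harmonic Loads

For known frequencies, (10) becomes finite-dimensional and regulates exactly. For unknown frequencies, pointwise convergence against all passive networks is impossible. This is why Proposition 1 uses the mean-square error.

**Proposition 5.** *Let Assumptions 1 and 2 hold.*

*(a) Fix $\ell$ distinct positive frequencies and $0<\mu\le U/2$. There is a controller (10) with $2\ell+1$ integrators that makes the DGU passive about every trigonometric polynomial $d$ with these frequencies, a constant term, and $w_d\in[\mu,U-\mu]$. In every RL network of such DGUs with such demands, $V_i\to V_i^*$ from every initial state.*

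*(b) There is one dictionary such that $\sum_i\int_0^Te_i^2dt=O(\ln T)$ whenever every DGU uses it and every demand is a feasible trigonometric polynomial. The frequencies and their number may be unknown.*

*(c) Let $A>0$, and let $d_0+A\sin\omega t$ be feasible for all $\omega$ in a compact interval $\Omega$ of positive length. There are a passive network, a load of the form in Section VI-A, and $c_2>0$ with the following property. For every local controller, some $\omega\in\Omega$ gives $V\not\to V^*$ and $\int_0^Te^2dt\ge c_2\ln T$ for all large $T$.*

*Proof.* (a) Let $\mathcal D_\mu$ be the set of these demands, and define $\mathcal D_0$ likewise with $\mu=0$. A member of $\mathcal D_0$ is almost periodic and differs from a feasible profile by a decaying exponential, so it is feasible. The map $d\mapsto w_d$ is an affine bijection of the $(2\ell+1)$-dimensional space of trigonometric polynomials. Hence $\mathcal D_\mu$ is compact and lies in the interior of $\mathcal D_0$.

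Cover $\mathcal D_\mu$ by finitely many cubes inside $\mathcal D_0$, and use their vertices as a dictionary with equal weights. All $\theta_k$ are linear combinations of $2\ell+1$ integrals. Each $d\in\mathcal D_\mu$ equals some $a_\rho$, so (11) gives $\dot H\le-\frac r2e^2+ej$.

In an RL network, $H_{\rm N}+\sum_iH_i$ is therefore nonincreasing. All $e_i,x_i,j_i$ are bounded, and $e_i\in L^2$. By (6), $\dot e_i$ is bounded, and Barbalat's lemma gives $e_i\to0$.

(b) For integers $\ell,b,n\ge1$, take all trigonometric polynomials with $\ell$ frequencies whose $3\ell+1$ parameters lie in $2^{-n}\mathbb Z\cap[-b,b]$. Clip each to $[0,U]$, and give the profile it generates the weight $2^{-\ell-b-n}(2^{n+1}b+1)^{-3\ell-1}$.

For a feasible trigonometric polynomial $d$, round the parameters of $w_d$. Clipping does not increase the distance to $w_d$, so the resulting profile satisfies

$$
|a-d|\le\Delta\exp(-Rt/L)+O\big((1+T)2^{-n}\big)\quad\text{on }[0,T].
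$$

Taking $2^n$ of order $T^{3/2}$ gives $G_T(d)=O(\ln T)$, and (12) applies.

(c) We use an adversary argument as in mistake-bound learning [20]. Take the test network with $\varepsilon=A/4$ and $t_k=4^kt_0$, where $t_0\ge\max\{\tau,8\pi/(3|\Omega|)\}$. Put $\Omega_0=\Omega$.

Suppose that $\Omega_k$ is a compact interval with $|\Omega_k|t_k\ge8\pi/3$ whose frequencies all produce the same word $(s_0,\dots,s_{k-1})$. By (T2), they produce the same $I(t_k)$. The interval $\Omega_k$ has a closed subinterval of length $2\pi/(3t_k)$ on which $\sin\omega t_k\ge\frac12$, and another on which $\sin\omega t_k\le-\frac12$.

Let $\Omega_{k+1}$ be the first if $I(t_k)\le d_0$, and the second otherwise. All its frequencies trigger a pulse of the same sign at $t_k$, and $|\Omega_{k+1}|t_{k+1}=8\pi/3$. A frequency in $\bigcap_k\Omega_k$ triggers a pulse at every test, and (T1) proves the claim. ∎

Merging the dictionary of (b) with the universal one retains both guarantees.

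**Example.** Take the filter of [1] with $R=0.2\,\Omega$ and $L=1.8$ mH, and let $V^*=V_0=50$ V and $U=100$ V. A two-tier load with $Y=0.1$ S and $P(t)\le100$ W allows $r=0.04$ S.

For a 100 Hz ripple, let $(\varphi_0,\varphi_1,\varphi_2)=(1,\cos\omega t,\sin\omega t)$. Use the eight profiles $B(\pm\varphi_0\pm\varphi_1\pm\varphi_2)$ with $B=20$ A and equal weights. Then (10) becomes

$$
\dot\xi_l=\varphi_l\,e,\qquad u=V^*+B\sum_{l=0}^2\tanh(\eta B\xi_l)\,\big(R\varphi_l+L\dot\varphi_l\big).
$$

The three signs are independent under $p$, so $\sigma^2\le2B^2$, and (13) holds for $\eta=0.06\ \mathrm J^{-1}$. The input always stays between 13 V and 87 V. The passivity and convergence statements of Proposition 5(a) hold for every demand $\sum_ld_l\varphi_l$ with $|d_l|\le20$ A.

## VIII. Conclusion

For duty-cycle-limited buck converters with damped loads, we characterized the feasible load profiles that can be rejected in mean square against all passive networks. Whenever any local controller succeeds, so does a lossless port-Hamiltonian internal model. On compact shift-invariant classes the exact condition is zero topological entropy, and one controller serves them all. It rejects every feasible almost periodic demand without a model. In contrast, no local controller rejects all outputs of an observable exosystem with positive entropy, even if that exosystem is known exactly.

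The lower bounds use a time-varying passive network and do not rule out better performance on a fixed RL network. The universal controller is infinite-dimensional and uses the filter parameters, and we do not claim that the exponent in (8) is optimal. Efficient finite dictionaries, uncertain filters and boost converters remain open.
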